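# Exact Error Exponents for Testing the Topology of Gaussian Latent Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—The problem of testing a Gaussian latent tree model against all latent tree models with a conflicting topology is considered. The full tradeoff between the type-I exponent and the worst-case type-II exponent is determined for every tree and all nondegenerate edge correlations. It is the minimum, over the internal edges, of the tradeoff for testing four scalar statistics against a one-factor model. For a binary tree, a least favorable distribution lies on the true tree with one bottleneck edge contracted. Consequently, the second-best expected log-likelihood is attained by a nearest-neighbor interchange of the true tree. A closed-form expression in effective resistances gives the Neyman-Pearson exponent within a factor of four. The bottleneck-edge property is shown to fail for discrete latent trees over large alphabets.**

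***Index Terms*—Latent tree models, Worst-case error exponent, Least favorable distribution, Bottleneck edge.**

## I. Introduction

A test of the structure of a graphical model has a composite alternative, since it must reject every other structure under every choice of parameters. Its large-sample performance is governed by the wrong model that is closest to the true one. Finding that model is an optimization over a superexponential number of graphs.

For fully observed trees and forests, Tan, Anandkumar and Willsky [1] solved this problem. The closest wrong tree differs from the true one in a single *bottleneck edge*, and the exponent is a difference of two mutual informations. This rests on the Chow-Liu identity [2], which makes the divergence to a tree model additive over edges. They asked whether such interpretable expressions exist for more general graphical models.

In this paper, we give a positive answer for Gaussian *latent* trees, in which internal variables may be unobserved. These models are used in phylogenetics, network tomography and factor analysis [3], [4]. There is no Chow-Liu identity for them. Even the divergence to one fixed wrong topology is the value of a nonconvex program whose dimension grows with the tree.

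We show that the minimum over all wrong topologies is nevertheless exactly local. Each internal edge has four associated scalar statistics, and the worst-case exponent is the smallest of the resulting four-variable exponents. This holds at every value of the type-I exponent, with no assumption on the depth, the degrees or the strength of the correlations. The main tool is an inequality that merges two sibling leaves of the true tree, however far apart they are in the alternative.

Earlier work on latent trees bounds the sample complexity of reconstruction up to constants or logarithmic factors [3], [5]–[7]. The closest results are those of Mossel, Roch and Sly [6], who located the phase transition for balanced Gaussian trees, and of Roch and Sly [7], who bounded the distance between discrete phylogenetic distributions by a combinatorial distance. Dagan, Daskalakis and Kandiros [8] studied the expected Gaussian log-likelihood on the true topology. The limiting fit of wrong topologies with few leaves was examined by Yang [9], and branch tests in phylogenetics compare a tree with its nearest-neighbor interchanges [10]. We know of no earlier result that identifies the closest wrong latent tree for an arbitrary number of leaves.

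For fully observed Gaussian models, Jog and Loh [11] bounded the divergence between different graphs. Li *et al.* [12] simplified the Chernoff information between two given trees by removing parts that they share. Our merging step needs no shared part. Its device of keeping the better of two positions resembles Zykov symmetrization, as well as the regrafting argument of Bordewich *et al.* [13] for minimum evolution.

All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Notation

Trees have leaf set $V=\{1,\ldots,d\}$, and internal vertices have degree at least three. A tree is *binary* if these degrees all equal three. An edge is *pendant* if it contains a leaf and *internal* otherwise. Leaves with a common neighbor are *siblings*. A *branch* at $u$ is the leaf set of a component obtained by deleting the vertex $u$. For a leaf $a$, the tree $T-a$ is obtained by deleting $a$ and suppressing any vertex of degree two.

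A tree *displays* the quartet $ij|kl$ if some edge separates $\{i,j\}$ from $\{k,l\}$. We say that $T'$ *refines* $T$ if $T$ arises from $T'$ by contracting zero or more internal edges. Equivalently, $T'$ displays every quartet that $T$ displays [14]. Contracting an internal edge $e$ of a binary tree gives a tree $T/e$ with two other binary refinements. These are the *nearest-neighbor interchanges* (NNIs) of $T$ across $e$.

Except in Section IV-E, all distributions are zero-mean nondegenerate Gaussians. We write $\Sigma_q$ for the covariance matrix of $q$, $K_q=\Sigma_q^{-1}$, and $D(\cdot\|\cdot)$ for the KL-divergence.

### B. Gaussian Latent Tree Distributions

Let $(Y_u)$ be unit-variance jointly Gaussian variables, Markov on $T$, with correlation $\rho_e\in[-1,1]$ across edge $e$. Only $X_i=s_iY_i$, $i\in V$, is observed, where $s_i>0$. Thus

$$\operatorname{Cov}(X_i,X_j)=s_is_j\prod_{e\in\mathrm{Path}(i,j)}\rho_e .\tag{1}$$

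Let $\mathcal M(T)$ be the set of nondegenerate laws of this form. It is closed within the nondegenerate Gaussians. We write $\mathcal F$ for the model of the star with four leaves, which is the *one-factor model*.

The null distribution $p\in\mathcal M(T)$ is assumed to have $\rho_e\neq0$ on all edges and $|\rho_e|<1$ on internal edges. A pendant edge with $|\rho_e|=1$ represents an observed internal vertex, so partially and fully observed trees are included. By changing the signs of variables, we may take all $\rho_e>0$ under $p$.

### C. The Hypothesis Testing Problem

Suppose that $T$ has an internal edge. Given $n$ i.i.d. samples $\mathbf x^n$, we test

$$H_0:\ \mathbf x^n\sim p,\qquad H_1:\ \mathbf x^n\sim q\in\Lambda_1:=\bigcup_{T'\text{ does not refine }T}\mathcal M(T').\tag{2}$$

Refinements are excluded because their models contain $p$, as with the supergraphs in [1]. If $T$ is binary, the union is over all $T'\ne T$. In general, it is unchanged if restricted to binary $T'$, because an unresolved quartet can be resolved in conflict with $T$.

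### D. Definition of the Worst-Case Exponent

Fix $\alpha\in(0,1)$ and $\lambda\ge0$. Consider acceptance regions $A_n$ with $p^n(A_n^c)\le\alpha e^{-n\lambda}$ for all large $n$, and define

$$J^*(p,\lambda):=\sup_{(A_n)}\ \inf_{q\in\Lambda_1}\ \liminf_{n\to\infty}-\frac1n\log q^n(A_n).$$

The Neyman-Pearson setting of [1] corresponds to $J^*(p):=J^*(p,0)$.

## III. The Hoeffding Test

Let $\widehat\mu_n$ be the Gaussian whose covariance is the sample second-moment matrix. Hoeffding's test [15] accepts $H_0$ when $D(\widehat\mu_n\|p)\le\lambda+\epsilon_n$, where $\epsilon_n\to0$ slowly. Put

$$E_\lambda(p,q):=\min\{D(r\|q):D(r\|p)\le\lambda\},$$

so that $E_0(p,q)=D(p\|q)$. The following is the Gaussian form of a classical result.

*Proposition 1 (Variational Formula):* The Hoeffding test achieves the worst-case exponent, and

$$J^*(p,\lambda)=\min_{q\in\Lambda_1}E_\lambda(p,q).\tag{3}$$

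A minimizer in (3) is a *least favorable distribution* (LFD). The minimum ranges over up to $(2d-5)!!-1$ binary topologies and all their parameters.

## IV. Results Under Simple Null Hypothesis

### A. The Four Messages at an Edge

Let $A$ be a union of branches at an internal vertex $u$. Its *message* $M_A$ is the multiple of $\mathbb E_p[Y_u\mid X_A]$ that has the form $Y_u+Z_A$ with $Z_A$ independent of $Y_u$. Its *noise* is $\psi_A:=\operatorname{Var}Z_A$. Given $M_A$, the vector $X_A$ is independent of $Y_u$ and of the other leaves.

The noises obey the series and parallel laws of resistances:

$$\frac1{\psi_A}=\sum_{\text{branches }B\subseteq A}\frac1{\psi_B},\qquad \psi_B=\frac{1-\rho_f^2+\psi'}{\rho_f^2}.\tag{4}$$

Here $f=uu'$ is the edge leading into $B$, and $\psi'$ is the noise of $B$ at $u'$, or zero if $u'$ is a leaf.

For an internal edge $e=uv$, let $A_1$ be the noisiest branch at $u$ on its side of $e$, and let $A_2$ be the union of the others on that side. Define $A_3,A_4$ in the same way at $v$. Let $p_e$ be the law of the four messages

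$$(Y_u+Z_1,\ Y_u+Z_2,\ Y_v+Z_3,\ Y_v+Z_4).\tag{5}$$

The $Z_i$ are independent of each other and of $(Y_u,Y_v)$, with variances $\psi_1\ge\psi_2$ and $\psi_3\ge\psi_4$. Define

$$J_e(\lambda):=\min_{q\in\mathcal F}E_\lambda(p_e,q).\tag{6}$$

Finally, form the tree $T_e$ by subdividing $e$, moving $A_1$ and $A_3$ to the new vertex, and suppressing vertices of degree two. It does not refine $T$. For binary $T$, it equals $T/e$.

### B. Worst-Case Type-II Error Exponent

*Theorem 2 (Worst-Case Exponent for Latent Trees):* For every null distribution $p$ and every $\lambda\geq0$,

$$J^*(p,\lambda)=\min_{e\text{ internal}}J_e(\lambda).\tag{7}$$

If this value is positive, then for some minimizing edge $e$ and some $q_e$ attaining (6), the distribution

$$q^*(\mathbf x)=p(\mathbf x)\,\frac{q_e(\mathbf m)}{p_e(\mathbf m)}\tag{8}$$

belongs to $\mathcal M(T_e)$ and is an LFD. Here $\mathbf m$ is the vector of the four messages at $e$, with ties between noisiest branches broken suitably.

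Following [1], we call $e$ the *bottleneck edge*. By (4), all the $p_e$ are found in $O(d)$ arithmetic operations. The search in (3) therefore reduces to at most $d-3$ one-factor fits, each with eight parameters.

The solution of $J^*(p,\lambda)=\lambda$ is the smallest Chernoff information between $p$ and $\Lambda_1$. The first zero of $J^*(p,\cdot)$ is $\min_{q\in\Lambda_1}D(q\|p)$. By (7), each of these is also a minimum of four-variable quantities over the edges. Taking $\lambda=0$ gives the analogue of the second-best spanning tree in [1].

*Corollary 3 (Second-Best Latent Tree):* Let $T$ be binary. Among binary trees $T'\neq T$, the expected log-likelihood $\max_{q\in\mathcal M(T')}\mathbb E_p\log q$ is maximized by both NNIs of $T$ across the bottleneck edge.

### C. A Closed-Form Expression

We do not have an elementary formula for (6), but at $\lambda=0$ it is determined within a factor of four by

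$$R_e:=\frac{\psi_1+\psi_2+\psi_3+\psi_4}{1-\rho_e^2}+\frac{\psi_1\psi_2+\psi_3\psi_4+\rho_e^2(\psi_1\psi_4+\psi_2\psi_3)}{(1-\rho_e^2)^2}.$$

*Proposition 4 (Exponent and Resistances):* With $R:=\max_eR_e$,

$$\frac12\log\Big(1+\frac1R\Big)\le J^*(p)\le\frac12\log\Big(1+\frac4R\Big).$$

An edge is thus hard to confirm when its endpoints are nearly identical, or when the leaves estimate them poorly. For a fully observed tree, $\psi_2=\psi_4=0$ and $R_e=(\psi_1+\psi_3)/(1-\rho_e^2)$. For comparison, the term in [1, Cor. 4] that moves $A_1$ from $u$ to $v$ equals $\frac12\log(1+(1-\rho_e^2)/\psi_1)$.

### D. Consequence for Structure Learning

The exponent also applies when $p$ is unknown. Consider all models on binary trees with $d$ leaves and $0<|\rho_e|<1$. A sequential procedure is *$\delta$-correct* if, for each such model, it stops and returns the true tree with probability at least $1-\delta$. Chernoff's argument [16] and Theorem 2 give its optimal expected sample size $\mathbb E_p\tau$.

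*Corollary 5 (Cost of Reconstruction):* As $\delta\to0$, all $\delta$-correct procedures satisfy

$$\mathbb E_p\tau\ge(1+o(1))\frac{\log(1/\delta)}{\min_eJ_e(0)},$$

and one family of procedures attains equality for every $p$.

### E. Discrete Latent Trees

Corollary 3 does not follow from the Markov property alone. Let $\mathcal M_k(T)$ be the set of leaf marginals of Markov fields on $T$ with $k$ states per vertex. Let $\Delta_p(T'):=\inf_{q\in\mathcal M_k(T')}D(p\|q)$.

*Proposition 6 (Failure for Large Alphabets):* For $d=6$ and $k=729$, there are binary trees $T\neq T'$ with the following property. For every $\epsilon>0$, some $p\in\mathcal M_k(T)$ with positive invertible transition matrices satisfies $\Delta_p(T')<\epsilon\,\Delta_p(T'')$ for every NNI $T''$ of $T$.

## V. Generalization to Composite Null Hypothesis

Let $\Lambda_0$ be a compact set of null distributions on $T$. The proof of Proposition 1, with the statistic $\min_{p\in\Lambda_0}D(\widehat\mu_n\|p)$, shows that the Neyman-Pearson exponent is $\min_{p\in\Lambda_0}J^*(p)$.

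As an example, fix $0<\eta_1\le\eta_2<1$, and let $\Lambda_0$ consist of the unit-variance models on $T$ with $\eta_1\le|\rho_e|\le\eta_2$. Let $\underline J(d)$ be the smallest resulting exponent over all binary trees with $d$ leaves.

*Corollary 7 (Bounded Correlations):* Up to factors depending only on $\eta_1$ and $\eta_2$,

$$\underline J(d)\asymp\begin{cases}1,&2\eta_1^2>1,\\ (\log d)^{-2},&2\eta_1^2=1,\\ d^{\,2\log_2(2\eta_1^2)},&2\eta_1^2<1.\end{cases}$$

The fully observed exponent in [1, Prop. 7] does not depend on $d$. With hidden vertices, the exponent stays bounded away from zero only above the Kesten-Stigum threshold, in agreement with the transition in [6].

## VI. Conclusion

We determined the optimal error exponents for testing the topology of a Gaussian latent tree. They are governed by one edge and its four messages, and the least favorable distribution changes only the joint law of those messages. The corresponding statement fails for large discrete alphabets. It remains open whether it holds for the two-state and four-state models of molecular phylogenetics.

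## Appendix

### A. Preliminaries and Proof of Proposition 1

We use four properties of $E_\lambda$.

**(E1)** It does not increase when the same channel $X\mapsto LX+\text{(independent Gaussian noise)}$ is applied to $p$ and $q$. This follows by applying the channel to $r$.

**(E2)** Its minimum over a closed set of $q$ is attained, is continuous in $(p,\lambda)$, and is nonincreasing in $\lambda$. Indeed, the ball $\{r:D(r\|p)\le\lambda\}$ is compact and varies continuously. Also, a bound on $D(r\|q)$ bounds the eigenvalues of $\Sigma_r^{-1}\Sigma_q$ away from $0$ and $\infty$.

**(E3)** As a function of $q$, it has no local minimum with positive value. Indeed, $D(r\|q)$ is convex in $K_q$, so it strictly decreases as $K_q$ moves toward $K_r$.

**(E4)** If $E_\lambda(p,q)>0$, the optimal $r$ satisfies $K_r=aK_p+(1-a)K_q$ for some $a\in(0,1]$. For $\lambda=0$ this is trivial. For $\lambda>0$ it is the Lagrange condition of a strictly feasible convex program in $\Sigma_r$, whose dual is

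$$E_\lambda(p,q)=\sup_{\mu\ge0}\Big\{\frac{1+\mu}2\log\det\frac{K_q+\mu K_p}{1+\mu}-\frac12\log\det K_q-\frac\mu2\log\det K_p-\mu\lambda\Big\}.\tag{9}$$

*Proof of Proposition 1:* Let $G(\lambda)$ be the right side of (3). By linear invariance, $\pi_n(t):=q^n\{D(\widehat\mu_n\|q)\ge t\}$ does not depend on $q$. Cramér's theorem [17] for the sample second moments gives $\pi_n(t)\le e^{-nt+o(n)}$. Hence the test meets the type-I constraint if $\epsilon_n\to0$ slowly enough. On its acceptance region, $D(\widehat\mu_n\|q)\ge G(\lambda+\epsilon_n)$ for every $q\in\Lambda_1$. By (E2), it achieves $G(\lambda)$.

For $\lambda=0$, the converse is Stein's lemma. For $\lambda>0$, take $r$ with $D(r\|p)<\lambda$. A change of measure shows that any admissible test has $r^n(A_n)\to1$. By Stein's lemma, its exponent under $q$ is at most $D(r\|q)$. Such $r$ are dense in the ball. ∎

*Lemma 8 (Signs):* Let $q\in\mathcal M(T')$, and obtain $q^+$ by replacing its edge correlations by their absolute values. Then $E_\lambda(p,q^+)\le E_\lambda(p,q)$.

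*Proof:* We have $K_q=SK_{q^+}S$ for a diagonal sign matrix $S$. The off-diagonal entries of $K_p$ and $K_{q^+}$ are nonpositive. This holds for the precision matrix of a whole tree with correlations in $[0,1)$, and it is preserved by Schur complements and limits.

Scale the common diagonal of $K_q+\mu K_p$ and $K_{q^+}+\mu K_p$ to one, obtaining $I-B$ and $I-B^+$. Then $|B|\le B^+$ entrywise. The spectral radius of $B^+\geq 0$ is its largest eigenvalue, which is less than one. The series $-\log\det(I-B)=\sum_k\operatorname{tr}(B^k)/k$ now gives $\det(I-B)\ge\det(I-B^+)$. Apply (9), and use continuity for $\lambda=0$. ∎

Until the last step of the proof of Theorem 2, assume that all correlations of $p$ lie in $(0,1)$. We fix $\lambda$ and write $E=E_\lambda$.

### B. Merging Two Siblings

Let $a,b$ be siblings in $T$, and let $U=V\setminus\{a,b\}$. Rescale $X_a$ and $X_b$ by positive constants so that, under $p$,

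$$X_a=h+Z_a,\qquad X_b=h+Z_b,\qquad \operatorname{Var}Z_c=1/\theta_c,\qquad\theta_a+\theta_b=1 .$$

Here $h$ is a multiple of their parent variable, and $Z_a,Z_b,(h,X_U)$ are independent. Put

$$M=\theta_aX_a+\theta_bX_b,\qquad W=\sqrt{\theta_a\theta_b}\,(X_a-X_b).\tag{10}$$

Under $p$, the variables $M-h$ and $W$ are independent standard Gaussians, independent of $(h,X_U)$. The law $\bar p$ of $(M,X_U)$ is therefore a latent tree distribution on $T-b\cong T-a$, with correlations in $(0,1)$.

*Lemma 9 (Merging):* For every Gaussian $q$, there are $c\in\{a,b\}$ and a Gaussian law $\bar q$ of $(M,X_U)$ such that

1. $E(\bar p,\bar q)\le E(p,q)$, and
2. off the diagonal, $\Sigma_{\bar q}$ agrees with the covariance matrix of $(X_c,X_U)$ under $q$.

*Proof:* Let $\hat h=\mathbb E_p[h\mid X_U]$ and $\nu=\operatorname{Var}_p(M\mid X_U)\ge1$. Under $p$, the vector

$$N=\big((M-\hat h)/\sqrt\nu,\ W\big)$$

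is standard Gaussian and independent of $X_U$. Let $r$ attain $E(p,q)$. For a scalar or vector linear function $f$ of $X_U$, write $\|f\|^2=\mathbb E_r|f|^2$. Define

$$m=\mathbb E_r[N\mid X_U],\qquad g=\mathbb E_q[N\mid X_U],\qquad f_c=\mathbb E_q[X_c\mid X_U]-\hat h .$$

Since $\nu\ge1$,

$$\|g\|^2=\frac{\|\theta_af_a+\theta_bf_b\|^2}{\nu}+\theta_a\theta_b\|f_a-f_b\|^2\ \ge\ \frac{\theta_a\|f_a\|^2+\theta_b\|f_b\|^2}{\nu}.$$

Hence, for some $c$, the function $\bar g=f_c/\sqrt\nu$ satisfies $\|\bar g\|\le\|g\|\le\|m\|+\|g-m\|$. We can then choose $\bar m$ on the segment from $0$ to $\bar g$ with

$$\|\bar m\|\le\|m\|,\qquad\|\bar g-\bar m\|\le\|g-m\|.$$

Let $\gamma_1\ge\gamma_2$ be the eigenvalues of $\Gamma=\operatorname{Cov}_r(N\mid X_U)$. Define two laws of $(N_1,X_U)$, and hence of $(M,X_U)$, by

$$\begin{aligned}\bar r&:\quad X_U\sim r_U,\quad N_1\mid X_U\sim\mathcal N(\bar m,\ \gamma_1),\\ \bar q&:\quad X_U\sim q_U,\quad N_1\mid X_U\sim\mathcal N(\bar g,\ \gamma_1+\|\bar g-\bar m\|^2).\end{aligned}$$

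Then $\mathbb E_{\bar q}[M\mid X_U]=\mathbb E_q[X_c\mid X_U]$, which proves the second claim.

By the chain rule,

$$2D(r\|p)=2D(r_U\|p_U)+\|m\|^2+\sum_{i=1}^2(\gamma_i-1-\log\gamma_i)\ \ge\ 2D(\bar r\|\bar p),$$

so $D(\bar r\|\bar p)\le\lambda$. Next, let $S=\mathbb E_r[(g-m)(g-m)^\top]$. Minimizing over the conditional covariance of $N$ under $q$ gives

$$\begin{aligned}2D(r\|q)-2D(r_U\|q_U)&\ge\log\det(I+\Gamma^{-1}S)\ \ge\ \log\big(1+\operatorname{tr}(\Gamma^{-1}S)\big)\\&\ge\log\big(1+\|\bar g-\bar m\|^2/\gamma_1\big)\\&=2D(\bar r\|\bar q)-2D(r_U\|q_U).\end{aligned}$$

This proves the first claim. ∎

We do not control which leaf Lemma 9 keeps. The next lemma provides a pair for which either choice is acceptable.

*Lemma 10 (Preserving a Conflict):* Let $d\ge5$, and let $T'$ be binary and not refine $T$. Then $T$ has siblings $a,b$ such that $T'-a$ does not refine $T-a$, and $T'-b$ does not refine $T-b$.

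*Proof:* Call a quartet displayed by $T$ but not by $T'$ a *conflict*. Call a leaf *critical* if it occurs in every conflict. We need two noncritical siblings.

Suppose first that $T$ has three mutual siblings $a,b,c$. If $a$ and $b$ are both critical, there is a conflict $ab|xy$, and $c\notin\{x,y\}$. The quartets $ac|xy$ and $bc|xy$ of $T$ are then not conflicts. So $a,b,c$ all join the $x$–$y$ path of $T'$ at one vertex. As $T'$ is binary, it displays $ab|xy$, a contradiction. Thus at most one of the three is critical.

Otherwise, $T$ has two disjoint *cherries* $\{a,b\}$ and $\{c,f\}$, that is, pairs separated by an edge from all other leaves. Suppose that each contains a critical leaf, say $a$ and $c$. Then $T'-c$ refines $T-c$, so $\{a,b\}$ is a cherry of $T'-c$.

If $\{a,b\}$ were also a cherry of $T'$, no conflict would contain both leaves. Replacing $a$ by $b$ in a conflict would then give a conflict without $a$, which is impossible. Hence $T'$ attaches $c$ to the pendant edge of $a$ or $b$ in $T'-c$, and $\{b,c\}$ is a cherry of $T'-a$. But $T'-a$ refines $T-a$, so $\{c,f\}$ is a cherry of it too. Distinct cherries cannot overlap in a tree with at least four leaves. ∎

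### C. The Four-Variable Problem

Lemma 9 changes a variance, so its output need not be a latent tree distribution. We therefore solve the four-variable problem over a larger set.

In this subsection, $p$ is a law of $(X_1,\dots,X_4)$ of the form (5), with correlation $\rho\in(0,1)$ and arbitrary $\psi_i>0$. The off-diagonal entries of $K_p$ are strictly negative. Indeed, $(K_p)_{ij}=-\operatorname{Cov}(h_i,h_j\mid X)/(\psi_i\psi_j)$, where $h_i\in\{Y_u,Y_v\}$ is the parent of $X_i$.

For $\Sigma_q=(\sigma_{ij})$, put

$$t_1=\sigma_{12}\sigma_{34},\qquad t_2=\sigma_{13}\sigma_{24},\qquad t_3=\sigma_{14}\sigma_{23},$$

and define the closed set

$$\mathcal Q=\{\sigma_{12}\le0\}\cup\{\sigma_{34}\le0\}\cup\{\text{all }\sigma_{ij}\ge0\text{ and }t_1\le\min(t_2,t_3)\}.$$

Let $j(p)=\min_{q\in\mathcal Q}E(p,q)$. Under $p$ we have $t_1>t_2=t_3>0$ with positive entries, so $p\notin\mathcal Q$. We will use the following observation.

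**(Q)** Suppose $X_i=w_iF+\xi_i$, where all $w_i>0$ and $F$ is independent of $\xi$. Suppose the $\xi_i$ are uncorrelated except that $\operatorname{Cov}(\xi_1,\xi_2)\le0$. Then the law lies in $\mathcal Q$, and in its interior if this inequality is strict.

*Lemma 11 (Four Variables):* Suppose $j(p)>0$. Then no minimizer lies in the interior of $\mathcal Q$. Moreover, some minimizer has the form $X_i=w_iF+\xi_i$, with independent $F,\xi_1,\ldots,\xi_4$, all $w_i>0$, and all $\operatorname{Var}\xi_i>0$.

*Proof:* The first claim is (E3). Let $q$ be a minimizer.

*Step 1: We may assume that all $\sigma_{ij}>0$.* If $\sigma_{12},\sigma_{34}>0$, this follows from the definition of $\mathcal Q$. By symmetry, it remains to treat $\sigma_{12}\le0$. Take fresh independent variables $Y'\sim\mathcal N(0,1)$ and $Z_i'\sim\mathcal N(0,\psi_i)$, and apply the channel

$$X_i\mapsto\sqrt{1-\rho^2}\,X_i+\rho(Y'+Z_i')\quad(i=1,2),\qquad X_i\mapsto Y'+Z_i'\quad(i=3,4).$$

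This preserves $p$. The image of $q$ has $(1,2)$ entry $\rho^2+(1-\rho^2)\sigma_{12}$, has $(3,4)$ entry $1$, and has all other off-diagonal entries equal to $\rho$. It lies in $\mathcal Q$, so it is a minimizer by (E1). It cannot be interior, so $\sigma_{12}=0$ and its entries are positive. Replace $q$ by this image.

As $q$ is not interior, we may assume that $t_1=t_3\le t_2$, exchanging coordinates $3$ and $4$ if necessary. Rescale the coordinates by positive constants, in both $p$ and $q$, so that

$$\sigma_{12}=\sigma_{14}=\sigma_{23}=\sigma_{34}=1,\qquad\sigma_{13}=\sigma_{24}=\omega\ge1 .$$

Write $\sigma_{ii}=\omega+\phi_i$.

*Step 2: All $\phi_i$ are positive.* The three double transpositions of the coordinates preserve the form of the problem, so it suffices to rule out $\phi_2\le0$. Suppose $\phi_2\le 0$. Since $\operatorname{Var}_q(X_2-X_4)>0$, we have $\phi_4>0$. If $\omega=1$, then likewise $\phi_3>0$.

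Write $\mathbb E_p[X_1\mid X_2,X_3,X_4]=\sum_{k\ge2}\beta_kX_k$, where all $\beta_k>0$. For $\epsilon\in(0,1)$, the channel

$$X_1\mapsto(1-\epsilon)X_1+\epsilon\sum_{k\ge2}\beta_kX_k+\text{noise}$$

preserves $p$ when the noise variance is $(2\epsilon-\epsilon^2)\operatorname{Var}_p(X_1\mid X_2,X_3,X_4)$. The image of $q$ has positive entries and satisfies

$$t_3-t_1=\epsilon(\beta_4\phi_4-\beta_2\phi_2)>0 .$$

If $\omega=1$, it also satisfies $t_2-t_1=\epsilon(\beta_3\phi_3-\beta_2\phi_2)>0$. If $\omega>1$, the inequality $t_2>t_1$ persists for small $\epsilon$. By (E1), the image is an interior minimizer, a contradiction.

*Step 3: $\omega=1$.* Suppose $\omega>1$. By Step 2, $q$ has the form (5) for the pairing $13|24$, up to scale. So $K_q$ has negative off-diagonal entries.

Let $r$ attain $E(p,q)$. Then $r\ne q$, and $q$ locally minimizes $D(r\|\cdot)$ subject to $t_1\le t_3$. Let $x,y$ be the positive multiples of $(1,0,-1,0)^\top$ and $(0,1,0,-1)^\top$ with $x^\top\Sigma_qx=y^\top\Sigma_qy=1$. Note that $x^\top\Sigma_qy=0$.

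With respect to $\Sigma_q$, the gradient of the objective is $\frac12(K_q-K_q\Sigma_rK_q)$. The gradient of $t_1-t_3$ is a positive multiple of $xy^\top+yx^\top$. The Karush-Kuhn-Tucker condition therefore gives

$$\Sigma_r=\Sigma_q+s\,\Sigma_q(xy^\top+yx^\top)\Sigma_q$$

with $s>0$, and $s<1$ because $\Sigma_r$ is positive definite. Inverting,

$$K_r-K_q=\frac{s^2(xx^\top+yy^\top)-s(xy^\top+yx^\top)}{1-s^2}.$$

By (E4), $K_p-K_q$ is a positive multiple of this matrix. Its $(1,3)$ and $(2,4)$ entries are negative, and its $(1,4)$ and $(2,3)$ entries are positive. Since all off-diagonal entries of $K_p$ and $K_q$ are negative,

$$(K_p)_{13}(K_p)_{24}-(K_p)_{14}(K_p)_{23}>(K_q)_{13}(K_q)_{24}-(K_q)_{14}(K_q)_{23}.$$

Jacobi's identity for complementary minors states that $K_{13}K_{24}-K_{14}K_{23}=(t_2-t_3)/\det\Sigma$. So the left side is zero and the right side is positive, a contradiction.

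Thus $\Sigma_q=\mathbf 1\mathbf 1^\top+\operatorname{diag}(\phi)$ with all $\phi_i>0$. ∎

To handle vertices of high degree, fix $\rho,\psi_3,\psi_4$ and the sum $1/\psi_1+1/\psi_2$. Let $p^\theta$ be the law in which $1/\psi_1$ is the fraction $\theta$ of that sum.

*Lemma 12 (Unequal Divisions):* If $0<\theta_0\le\theta\le1-\theta_0$ and $j(p^\theta)>0$, then $j(p^{\theta_0})\le j(p^\theta)$.

*Proof:* Use the scaling and coordinates (10) for the pair $1,2$. The law of $(M,W,X_3,X_4)$ under $p^\theta$ does not depend on $\theta$, and

$$X_1=M+\kappa W,\qquad X_2=M-W/\kappa,\qquad\kappa=\sqrt{(1-\theta)/\theta}.$$

Replacing $\kappa$ by the value $\kappa'$ corresponding to $\theta'$ is thus an invertible linear map that takes $p^\theta$ to $p^{\theta'}$.

Apply this map to the one-factor minimizer from Lemma 11. Given $F$, the covariance of the two new coordinates is

$$\operatorname{Var}(M\mid F)-\operatorname{Var}(W\mid F)+(\kappa'-1/\kappa')\operatorname{Cov}(M,W\mid F).$$

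This is monotone in $\theta'$ and vanishes at $\theta'=\theta$. It is therefore nonpositive for some $\theta'\in\{\theta_0,1-\theta_0\}$.

The variable $M$ is a convex combination of the two new coordinates and has a positive coefficient on $F$. So at least one of them has a positive coefficient on $F$. If both do, the image lies in $\mathcal Q$ by (Q). Otherwise it has $\sigma_{12}\le0$, and again lies in $\mathcal Q$. The claim follows from (E1) and the symmetry $j(p^{\theta_0})=j(p^{1-\theta_0})$. ∎

### D. Proof of Theorem 2

A *frame* at an internal edge $uv$ is a partition $P=(A_1,A_2,A_3,A_4)$ of $V$ into nonempty sets, where $A_1,A_2$ are unions of branches at $u$ on its side of the edge, and $A_3,A_4$ are such unions at $v$. Let $p_P$ be the law of its four messages, and put $L=\min_Pj(p_P)$, taken over all frames at all internal edges.

*Step 1: $J^*(p,\lambda)\ge L$.* Call $q$ *compatible* with $T'$ if its covariances are nonnegative and

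$$\sigma_{ik}\sigma_{jl}=\sigma_{il}\sigma_{jk}\le\sigma_{ij}\sigma_{kl}\quad\text{whenever $T'$ displays }ij|kl.$$

This condition involves only off-diagonal entries and is invariant under positive rescaling. By (1) and Lemma 8, it suffices to prove $E(p,q)\ge L$ for every $q$ compatible with a binary $T'$ that does not refine $T$. We use induction on $d$.

If $d=4$, then $T$ and $T'$ are different resolved quartets. So $q\in\mathcal Q$, and the claim holds.

If $d\ge5$, apply Lemma 9 to the siblings from Lemma 10. Say that it keeps $a$. Then $\bar q$ is compatible with $T'-b$, which does not refine $T-b$. Each frame of $T-b$ becomes a frame of $T$ when $b$ is added to the part containing $a$. Its messages under $\bar p$ and $p$ coincide, since $W$ is independent of $M$, $X_U$ and the hidden variables. By induction, $E(p,q)\ge E(\bar p,\bar q)\ge L$.

*Step 2: If $L>0$, then $L=\min_eJ_e(\lambda)$.* Lemmas 8 and 11 give $j(p_P)=\min_{q\in\mathcal F}E(p_P,q)$ for every frame. By (4), the sums $1/\psi_1+1/\psi_2$ and $1/\psi_3+1/\psi_4$ are the same for all frames at $e$. Lemma 12, applied at each endpoint, shows that the frame defining $p_e$ minimizes $j$ among them.

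*Step 3: If $L>0$, then (8) is an LFD.* Let $e=uv$ minimize $J_e(\lambda)$. By Lemma 11, choose $q_e$ of the form $M_i=w_iF+\xi_i$, with $w_i>0$ and $\phi_i:=\operatorname{Var}\xi_i>0$. The law $q^*$ is obtained from $q_e$ by the channel

$$p(\mathbf x\mid\mathbf m)=\prod_{i=1}^4p(x_{A_i}\mid m_i).$$

Applying (E1) in both directions gives $E(p,q^*)=L$. It remains to show that $q^*\in\mathcal M(T_e)$.

Consider a part $A_i$ with more than one leaf. The argument is the same for all four parts, so take $i=1$, without assuming that it is a single branch. Let $u_1=u$ if $A_1$ contains several branches at $u$. Otherwise, let $u_1$ be the neighbor of $u$ toward $A_1$. Under $p$, write $M_1=h_1+Z$, where $h_1$ is a multiple of $Y_{u_1}$ and $Z$ is independent of $h_1$. Put $\zeta_1=\operatorname{Var}Z$. We claim that $\phi_1\ge\zeta_1$.

Split $A_1=A'\cup A''$ into two nonempty unions of branches at $u_1$. Scale their messages $M',M''$ to have coefficient one on $h_1$. Then $M_1$ is their inverse-variance weighted mean. Under $p$, the differences $M'-M_1$ and $M''-M_1$ are independent of $(M_1,\ldots,M_4)$ and have covariance $-\zeta_1$. The same holds under $q^*$, so

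$$\operatorname{Cov}_{q^*}(M',M''\mid F)=\phi_1-\zeta_1 .$$

Suppose that this is negative, and consider the frame

$$P'=\begin{cases}(A',\,A'',\,A_2,\,A_3\cup A_4)\ \text{ at the edge }u_1u,&\text{if }u_1\ne u,\\ (A',\,A''\cup A_2,\,A_3,\,A_4)\ \text{ at the edge }e,&\text{if }u_1=u.\end{cases}$$

Its messages are positive combinations of disjoint subsets of $\{M',M'',M_2,M_3,M_4\}$. By (Q), their law $q^*_{P'}$ under $q^*$ is interior to $\mathcal Q$. Lemma 11 and (E1) give

$$L\le j(p_{P'})<E(p_{P'},q^*_{P'})\le E(p,q^*)=L .$$

This contradiction proves the claim.

We can now generate $q^*$ on $T_e$. Place $F$ at the new vertex. A part consisting of one leaf is a multiple of $w_iF+\xi_i$. For any other part, let $h_i$ be $w_iF$ plus independent noise of variance $\phi_i-\zeta_i\ge0$, and draw $X_{A_i}$ from $p(\cdot\mid h_i)$ along its subtree. Since $h_i\to M_i\to X_{A_i}$ is a Markov chain under $p$, the resulting law is $q^*$.

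*Step 4: Boundary cases.* By (E2), $L$ is continuous and nonincreasing in $\lambda$. It is positive at $\lambda=0$. Before its first zero, both sides of (7) equal $L$. Both sides are nonnegative and nonincreasing, so they vanish from that zero onward.

Finally, suppose that some pendant correlations equal one, and approximate them from below. Each $p_e$ remains nondegenerate in the limit, because at most one branch at a vertex has zero noise. By (E2), (7) passes to the limit. If its value is positive, take a subsequence along which the bottleneck edge and the noisiest branches are fixed and $q_e$ converges. Since $\mathcal M(T_e)$ is closed, the assertion about (8) also passes to the limit. ∎

Corollary 3 follows because $\mathcal M(T/e)$ is contained in the models of both NNIs across $e$.

### E. Remaining Proofs

*Proof of Proposition 4:* It suffices to prove the bounds for each $J_e(0)$, with $R_e$ in place of $R$. By continuity, assume that all $\psi_i>0$. Write $\rho=\rho_e$, $\ell=1-\rho^2$ and $C=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$.

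Under $p_e$, the pairs $(M_1,M_3)$ and $(M_2,M_4)$ have covariances $A=C+\operatorname{diag}(\psi_1,\psi_3)$ and $B=C+\operatorname{diag}(\psi_2,\psi_4)$, and cross-covariance $C$. Their canonical correlations $1\geq c_1\ge c_2$ satisfy

$$c_1^{-2}+c_2^{-2}=\operatorname{tr}(AC^{-1}BC^{-1})=2+R_e .$$

Hence $c_2^2\ge1/(1+R_e)$. Under any $q\in\mathcal F$, the cross-covariance has rank at most one. So some nonzero combination $G$ of $M_1,M_3$ is independent of $(M_2,M_4)$ under $q$. Therefore

$$D(p_e\|q)\ge I_{p_e}(G;M_2,M_4)\ge-\tfrac12\log(1-c_2^2)\ge\tfrac12\log(1+1/R_e).$$

For the upper bound, let $\hat Y_u,\hat Y_v$ be the conditional means given $(M_2,M_3,M_4)$. Keep the law of these three messages. Replace $M_1$ by its regression on $\hat Y_v$, plus independent noise with the residual variance. The new law has positive entries and $t_1=t_2=t_3$, so it lies in $\mathcal Q$. The divergence from $p_e$ to it is at most $\frac12\log(1+\varepsilon/\psi_1)$, where $\varepsilon=\operatorname{Var}(\hat Y_u\mid\hat Y_v)$.

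Let $\chi=(1/\psi_3+1/\psi_4)^{-1}\ge\psi_4/2$. The inverse covariance of $(\hat Y_u,\hat Y_v)$ is $C^{-1}+C^{-1}\operatorname{diag}(\psi_2,\chi)C^{-1}$, and its first entry is $1/\varepsilon$. Since $J_e(0)=j(p_e)$, we obtain $J_e(0)\le\frac12\log(1+1/R')$ with

$$R'=\frac{\psi_1}\ell+\frac{\psi_1\psi_2+\rho^2\psi_1\chi}{\ell^2}.$$

The same construction at $M_3$ gives a quantity $R''$. We have $R_e\le2(R'+R'')$, so one of $R',R''$ is at least $R_e/4$. ∎

*Proof of Corollary 5:* For any model $q$ in the class with a different tree, Wald's identity and data processing give $\mathbb E_p\tau\cdot D(p\|q)\ge(1-2\delta)\log\frac{1-\delta}\delta$. Such $q$ are dense in $\Lambda_1$, which proves the lower bound.

For $n\ge d$, define $z_n$ by $\pi_n(z_n)=\delta/n^2$. Stop when the set $\{q:D(\widehat\mu_n\|q)<z_n\}$ meets the model of at most one binary tree, and return that tree if there is one. All these sets contain $p$ with probability at least $1-\delta$.

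Fix $\epsilon>0$ and $0<z<J^*(p)$, and choose $\lambda>0$ with $J^*(p,\lambda)>z$. There is an $n_0$, independent of $\delta$, such that $z_n\le z$ for all $n\ge\max\{n_0,(1+\epsilon)\log(1/\delta)/z\}$. For such $n$, the event $\tau>n$ forces $D(\widehat\mu_n\|p)>\lambda$. These probabilities are summable in $n$, which proves the upper bound. ∎

*Proof of Proposition 6:* Take the prism graph with triangles $123$ and $1'2'3'$ and rungs $ii'$. Put independent uniform symbols on its edges, with three values on triangle edges and four on rungs. Each of the six leaves observes its three incident symbols. Call this law $p_0$.

At an internal vertex of a tree on these leaves, define the *load* as the product of the alphabet sizes of the symbols seen in two different branches. Then $p_0$ lies in the $k$-state model of the tree exactly when all loads are at most $k$. For sufficiency, let each hidden vertex carry those symbols. For necessity, the branches are independent given the hidden state, so that state must determine all of them.

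Let $T$ have the cherries $11'$, $22'$ and $33'$. Its loads are $324$ and $729$. Let $T'$ have the cherries $12$ and $1'2'$ and the split $123|1'2'3'$. Its loads are $432$ and $576$. Up to symmetry, every NNI of $T$ has a vertex with branches $\{1,1'\},\{2\},\{2',3,3'\}$, whose load is $3^5\cdot4=972$.

Thus, for $k=729$, $p_0$ lies in $\mathcal M_k(T)\cap\mathcal M_k(T')$ but not in the compact model of any NNI of $T$. Let $p\to p_0$ within $\mathcal M_k(T)$, through positive invertible transition matrices. By Pinsker's inequality, the divergences to the NNIs stay bounded away from zero. Comparison with positive $q\in\mathcal M_k(T')$ close to $p_0$ shows that $\Delta_p(T')\to0$. ∎

*Proof of Corollary 7:* Put $S_d=\sum_{0\le k\le\log_2d}(2\eta_1^2)^{-k}$. We show that $\underline J(d)\asymp S_d^{-2}$.

By (4), $\psi_B$ is the effective resistance between $u$ and the leaves of $B$, where an edge $f$ has resistance $1-\rho_f^2$ divided by the product of the squared correlations from $u$ through $f$. An edge preceded by $k$ others thus has resistance at most $\eta_1^{-2k-2}$.

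Descend into $B$ by fair coin flips. With probability at least $1/2$, a leaf is reached within $\log_2(2d)$ flips. Conditioning on this event gives a unit flow that sends at most $2^{1-k}$ through each edge at depth $k$, and at most $1$ through that depth in total. Effective resistance is at most the energy of any unit flow [18], so $\psi_B=O(S_d)$. Hence $R=O(S_d^2)$.

Conversely, set all correlations to $\eta_1$. Choose a tree with an edge whose four branches are complete to depth $\lfloor\log_2(d/4)\rfloor$. Shorting each level shows that all four noises are $\Omega(S_d)$, so $R=\Omega(S_d^2)$. Proposition 4 completes the proof. ∎
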